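# The Limits of Oracle Estimation in High-Dimensional VARs with Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when a coefficient of a sparse vector autoregression (VAR) with $N$ series, $T$ periods and latent factors can be estimated as accurately as if the factors were observed. We assume a known lag order and number of factors, strong serially correlated factors, serially independent errors, sub-Gaussian innovations, nonzero coefficients bounded away from zero, $N\to\infty$ and $\log N\le T^{1/4}$. When the error covariance matrix has bounded eigenvalues, some estimator has this oracle property uniformly over the model if and only if $T/N\to0$. When the error covariances are absolutely summable, the condition is $T/N^2\to0$. In the first case we find the exact local asymptotic minimax risk for every limit of $T/N$, at interior Gaussian laws whose target error is uncorrelated with the other errors. Far above either threshold, this risk is the oracle variance with the factor replaced by its interpolation from its own past and future. A feasible instrumental variable estimator has that variance with no further restriction on $N$ and $T$. The loss relative to the oracle can be arbitrarily large.

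**JEL Classification:** C13; C32; C38; C55

**Keywords:** Common factors; Cross-sectional dependence; Efficiency bound; High-dimensional VAR; Oracle property.

## 1 Introduction

VARs have been the standard description of dynamic interaction since Sims (1980), and approximate factor models the standard description of comovement since Chamberlain and Rothschild (1983). Miao, Phillips and Su (2020, 2023; hereafter MPS) join the two. In their model each series depends on a few lagged series, on serially correlated latent factors, and on an idiosyncratic error. Their main distributional claim is an oracle property: the estimate of a nonzero coefficient behaves like least squares with the right regressors and observed factors. They state it for error covariance matrices with bounded eigenvalues and $T/N^2\to0$. We refer throughout to the 2020 discussion paper and have not compared its assumptions with those of the journal version.

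The condition $T/N^2\to0$ is familiar from Bai (2003), Bai and Ng (2006) and Pesaran (2006). Gonçalves and Perron (2014) derive the bias of factor-augmented least squares when it fails. In a related sparse VAR, the upper bounds of Krampe and Margaritella (2021) contain the largest absolute row sum of the idiosyncratic covariance matrix divided by $N$. All these results concern particular estimators. The lower bounds of Zhu (2019) and Bai (2023) for panel regressions concern a common slope and errors that are independent across units. Kaddoura (2026) shows, for fixed $N$, that contemporaneous moments can fail to identify the slope of a unit whose error may be correlated with the others. To our knowledge, earlier work does not determine what latent factors cost the best estimator when $N$ grows and the error correlations are unknown.

This paper determines that cost, under the assumptions listed in the abstract and stated in Section 2. There are three results.

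First, suppose that the covariances of the target error with the other errors are bounded in $\ell_\gamma$ norm, where $1\le\gamma\le2$. Then the oracle property is attainable if and only if $T/N^{2/\gamma}\to0$. Necessity needs only that the model contain, in its interior, an example such as that of Section 5. So the growth condition of MPS cannot be weakened even for summable covariances. Under bounded eigenvalues alone it is insufficient for any estimator, and the oracle property already fails at $N=T$.

Second, for $\gamma=2$ we give a risk bound that a feasible estimator meets uniformly, for every limit of $T/N$. We show that its constant cannot be improved near any interior Gaussian law whose target error is uncorrelated with the rest.

Third, $\sqrt T$ inference requires no upper bound on $T$ in terms of $N$. One instruments the estimated factor by its two-sided interpolation. At the same Gaussian laws, this is locally minimax when $T/N^{2/\gamma}\to\infty$.

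Several ingredients are borrowed. Our hard alternatives trade a loading against an error correlation, as in Kaddoura's identification argument, although here the factor dynamics make the trade partly detectable. Leads and lags as instruments for mismeasured variables go back to Reiersøl (1941) and Griliches and Hausman (1986); Lam et al. (2011) use autocovariances similarly in factor models. Defactored instruments are used by Norkutė et al. (2021). Combining a precise estimator of bounded bias with an unbiased one is the problem of Bickel (1984); see also Armstrong and Kolesár (2021) and Armstrong et al. (2025). Our contribution is to derive the limit experiment for the VAR and to attain its bound with all $N$ equations unknown.

Section 2 gives the model and the variance bounds. Section 3 states the lower bound, and Section 4 constructs the estimators. Section 5 works through an example, and Section 6 concludes. All proofs are in the Appendix.

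### 1.1 Notation

For vectors, $|\cdot|_\gamma$ is the $\ell_\gamma$ norm and $|\cdot|=|\cdot|_2$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms, and $\psi_{\min}$ is the smallest singular value. The $k$th coordinate vector is $e_k$. A subscript "$-$" deletes the first unit. We write $\mathrm{Var}(x|z)$ for the covariance of the residual from the linear projection of $x$ on $z$. The letter $C$ denotes constants free of $N$ and $T$, and w.p.a.1 means with probability approaching one.

## 2 Model

We observe $Y_{1-p},\dots,Y_T$ from the stationary $N$-dimensional process

$$Y_t=\sum_{j=1}^pA_jY_{t-j}+\Lambda f_t+u_t=B'X_t+\Lambda f_t+u_t,\tag{2.1}$$

where $X_t$ stacks the $p$ lags and $f_t\in\mathbb R^R$ is latent. The integers $p,R\ge1$ are fixed and known. Throughout, $N,T\to\infty$ with $\log N\le T^{1/4}$. Write

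$$\Sigma_u=\mathrm{Var}(u_t),\qquad \Sigma_\Lambda=\Lambda'\Lambda/N,\qquad \Psi(z)=\Big(I-\sum_jA_jz^j\Big)^{-1}=\sum_{j\ge0}\Psi_jz^j .$$

Fix constants $0<\underline c<\bar c$ and $\rho\in(0,1)$.

**Assumption A.1.**

(i) $u_t=C^{(u)}\epsilon_t^{(u)}$ and $f_t=\sum_{j\ge0}C_j^{(f)}\epsilon^{(f)}_{t-j}$. The coordinates of all innovations are independent and are identically distributed over $t$. Each has mean zero, variance one and $Ee^{s\epsilon}\le e^{\bar cs^2}$ for all real $s$.

(ii) The eigenvalues of $\Sigma_u$ lie in $[\underline c,\bar c]$.

(iii) $\sum_j(1+j)^2\|C_j^{(f)}\|\le\bar c$, the spectral density $S(\omega)=\sum_sE(f_{t+s}f_t')e^{-is\omega}$ is at least $\underline cI$, and $\psi_{\min}(Ef_tf_{t-1}')\ge\underline c$.

**Assumption A.2.**

(i) $\sum_j\|A_j\|\le\bar c$ and $\sum_j\rho^{-j}(\|\Psi_j\|+\|\Psi_j\Lambda\|_{\max})\le\bar c$.

(ii) $\psi_{\min}(\Sigma_\Lambda)\ge\underline c$.

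(iii) Every nonzero entry of $B$ has modulus at least $\underline c$.

Assumption A.1(ii) is the covariance condition of MPS, and A.2(i) is a form of their stability condition. Our tail condition, A.1(iii) and A.2(iii) are stronger than theirs. This strengthens the lower bound and narrows the upper bounds. Assumption A.2 implies that the loadings are bounded and that each row and column of $B$ has boundedly many nonzero entries.

As in MPS, split $Y_t=Y_t^{(f)}+Y_t^{(u)}$ into the parts driven by $f$ and by $u$, and split other variables likewise. The spectral density of $Y^{(u)}$ has eigenvalues in $[1/C,C]$, and each coordinate of $Y$ has a bounded spectral density.

Equation $k$ reads $y_{kt}=\beta_k'x_{kt}+\lambda_k'f_t+u_{kt}$, where $x_{kt}$ collects the entries of $X_t$ with nonzero coefficients. The target is a given nonzero coefficient of the first equation, $\theta=a'\beta_1$, with $a$ a coordinate vector. Put $x_t=x_{1t}$, $\sigma^2=\mathrm{Var}(u_{1t})$ and $\varsigma=\mathrm{Cov}(u_{-,t},u_{1t})$.

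Let $\mathcal P$ be the class of laws satisfying A.1–A.2 with $\theta\neq0$, and let

$$\mathcal P_\gamma(\kappa)=\{P\in\mathcal P:|\varsigma|_\gamma\le\kappa\},\qquad 1\le\gamma\le2,\quad\kappa>0 .$$

Note that $\mathcal P=\mathcal P_2(\bar c)$. A limit holds *uniformly* on a class if it holds along every sequence of laws in that class.

### 2.1 The variance bounds

Least squares with observed factors has asymptotic variance

$$V_0=\sigma^2a'\mathrm{Var}(x_t|f_t)^{-1}a .$$

An estimator has the *oracle property* on a class if $\sqrt{T/V_0}\,(\hat\theta-\theta)\Rightarrow N(0,1)$ uniformly on it.

Let $f_t^*$ be the linear projection of $f_t$ on $\{f_s:s\ne t\}$, and define the dual process

$$q_t=\mathrm{Var}(f_t-f_t^*)^{-1}(f_t-f_t^*).$$

By Kolmogorov's interpolation formula (Rozanov, 1967), $q$ is obtained from $f$ by the filter $S^{-1}$, and $Eq_tf_s'=\mathbf 1\{s=t\}I$. In particular $Ex_tq_t'=0$. With $\xi_t=(x_t',f_t')'$, put

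$$M=\mathrm{Var}\begin{pmatrix}\xi_t\\q_t\end{pmatrix},\quad \Pi=(E\xi_t\xi_t')^{-1}\begin{pmatrix}0\\I_R\end{pmatrix},\quad \pi'=(a',0)\Pi,\quad\Omega=\sigma^2\mathrm{Var}(q_t|\xi_t)^{-1}.$$

Thus $\Pi'\xi_t$ is the projection of $q_t$ on $\xi_t$. For $r\in[0,\infty]$ define

$$V_r=V_0+\inf_\phi\ \sup_{c'\Sigma_\Lambda c\le r^2}E\{\phi(Z)-\pi'c\}^2,\qquad Z\sim N(c,\Omega).\tag{2.2}$$

This quantity does not depend on how the factors are normalized.

**Proposition 2.1.** *Under A.1–A.2, the eigenvalues of $M$ lie in $[1/C,C]$, and the following hold.*

*(i) $V_\infty=V_0+\pi'\Omega\pi=\sigma^2a'\mathrm{Var}(x_t|f_t^*)^{-1}a$.*

*(ii) For $r>0$, $V_r>V_0$ if and only if $\pi\ne0$, or equivalently $E(f_tx_t')\mathrm{Var}(x_t|f_t)^{-1}a\ne0$.*

*(iii) If $R=1$ and $S_a,S_g,S_h$ are the arithmetic, geometric and harmonic means of $S$ over frequencies, then*

$$\frac{V_\infty}{V_0}\le\frac{S_g(S_a-S_h)}{S_a(S_g-S_h)} .$$

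**Remark 2.1.** For $R=1$, (2.2) becomes $V_r=V_0+(V_\infty-V_0)\,\varrho(r/\sqrt{\Sigma_\Lambda\Omega})$. Here $\varrho(s)$ is the minimax risk for a unit-variance normal mean in $[-s,s]$ (Casella and Strawderman, 1981). It increases from zero to one.

## 3 The lower bound

A *reference sequence with margin $\kappa$* is a sequence of Gaussian laws $P_T^0\in\mathcal P$ with three properties:

1. $\varsigma=0$, and the eigenvalues of $\Sigma_u$ lie in $[\underline c+\kappa,\bar c-\kappa]$.
2. The inequalities of A.2 hold with slack bounded away from zero.
3. $a$, $\sigma^2$, $\Sigma_\Lambda$ and $M$ converge.

The third property always holds along a subsequence. Let $V_r^0$ be (2.2) evaluated at the limits.

For $\delta=(h',l',c')'$, let $P_{T,\delta}$ be the Gaussian law obtained from $P_T^0$ by setting

$$\beta_1=\beta_1^0+\frac h{\sqrt T},\qquad\lambda_1=\lambda_1^0+\frac l{\sqrt T},\qquad\varsigma=\frac{\Lambda_-c}{\sqrt T},\tag{3.1}$$

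and changing $\sigma^2$ by the $O(T^{-1/2})$ amount specified in the Appendix. Nothing else changes.

**Theorem 3.1.** *Take a reference sequence with margin $\kappa$. Suppose $T/N^{2/\gamma}\to\tau\in[0,\infty]$, and put $r=\kappa\sqrt\tau$. For every $v<V_r^0$ there are a finite set $\mathcal D$ and $L<\infty$ such that every estimator satisfies*

$$\liminf_{T\to\infty}\ \max_{\delta\in\mathcal D}E_{T,\delta}\big[L\wedge T(\hat\theta-\theta)^2\big]\ge v .$$

*For each $\delta\in\mathcal D$, $P_{T,\delta}\in\mathcal P_\gamma(\kappa)$ eventually, and $V_s(P_{T,\delta})\to V_s^0$ for every $s\in[0,\infty]$.*

**Remark 3.1.** The estimator may know the support of $B$, the other $N-1$ equations, their error covariance matrix and the law of the factors. The proof shows that $c$ enters the likelihood as the coefficient of an extra regressor $q_t$ in the first equation. The covariance restriction only confines this coefficient to an ellipsoid.

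## 4 Estimation method and theoretical results

Let $m=\lceil\log(N\wedge T)\rceil$ and $T_0=\lceil T^{3/4}\rceil$. Write $\mathbb E_0$ for the average over $m<t\le T_0-m$, and $\mathbb E_1$ for the average over $T_0+m<t\le T-m$. These tuning choices are made to keep the proofs short.

The symbol $\eta$ denotes nonnegative random variables that are $O_P((N\wedge T)^{-b})$ for some $b>0$ and do not depend on the unit index. Multiplying such a variable by a power of $m$ gives another one.

### 4.1 First-step estimator

This step uses only the data up to date $T_0$.

1. Let $\mathcal Y_t=(Y_t',\dots,Y_{t-m}')'$. For each $k$, let $\hat v_k$ minimize $\mathbb E_0(y_{kt}-v'\mathcal Y_t)^2$ over $|v|\le m/\sqrt N$. Define the filtered series $\tilde y_{kt}=y_{kt}-\hat v_k'\mathcal Y_t$, and form $\tilde X_t$ from their lags.
2. For each $k$, minimize $|v|_1$ subject to $|\mathbb E_0\tilde X_t(\tilde y_{kt}-v'\tilde X_t)|_\infty\le1/m$, as in Candès and Tao (2007). Keep the entries $\tilde x_{kt}$ of $\tilde X_t$ whose coefficients exceed $m^{-1/2}$ in modulus. Regress $\tilde y_{kt}$ on them to obtain $\tilde B$.
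3. Put $\tilde w_t=Y_t-\tilde B'X_t$. Let $\sqrt NW$ consist of the $R$ leading orthonormal eigenvectors of $\mathbb E_0\tilde w_t\tilde w_t'$, and put $\tilde g_t=W'\tilde w_t$.
4. Regress $\tilde g_t$ on $\{\tilde g_{t+s}:0<|s|\le m\}$, and call the coefficient matrices $\hat K_s$.

### 4.2 Second-step estimator

Start from $B^{(0)}=\tilde B$. Given $B^{(i)}$, put $g_t^{(i)}=W'(Y_t-B^{(i)\prime}X_t)$. For each $k$, regress $y_{kt}$ on its selected lags and $g_t^{(i)}$ by instrumental variables (IV), using $\mathbb E_1$ and the instruments $z_{kt}=(\tilde x_{kt}',\tilde g_{t-1}')'$. The coefficients of the lags form $B^{(i+1)}$.

Stop after $\lceil\log T\rceil$ rounds, call the result $\hat B$, and put $\hat g_t=W'(Y_t-\hat B'X_t)$.

**Proposition 4.1.** *Uniformly on $\mathcal P$, the support of $B$ is recovered w.p.a.1, and with $g_t=W'(\Lambda f_t+u_t)$,*

$$\sum_{t=T_0+1}^T|\hat g_t-g_t|^2\le\eta .$$

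The bound is on the sum, not the average. So estimating all $N$ equations has no first-order effect on the factor proxy, however large $T$ is.

### 4.3 Third-step estimator

Put $\hat g_t^*=\sum_s\hat K_s\hat g_{t+s}$. Using $\mathbb E_1$, regress $y_{1t}$ on its selected lags and $\hat g_t$ in two ways. Least squares gives $\hat\theta_0$. IV with $\hat g_t^*$ as the instrument for $\hat g_t$ gives $\hat\theta_\infty$ and residuals $\hat\varepsilon_t$.

For $0<r<\infty$, let $\phi_r(\cdot\,;\pi,\Omega)$ be the minimax rule in (2.2) with $\Sigma_\Lambda=I$. It is unique by Lemma A.1 below. Define

$$\hat c=\sqrt T\,\mathbb E_1\hat g_t\hat\varepsilon_t,\qquad\hat\theta_r=\hat\theta_0-T^{-1/2}\phi_r(\hat c;\hat\pi,\hat\Omega).$$

Here $\hat\pi$ and $\hat\Omega$ are sample analogues, with $\hat g_t,\hat g_t^*,\hat\varepsilon_t$ in place of $f_t,f_t^*,u_{1t}$.

**Theorem 4.2.**

*(i) Uniformly on $\mathcal P$, $\sqrt{T/V_\infty}\,(\hat\theta_\infty-\theta)\Rightarrow N(0,1)$, and the usual IV variance estimator is consistent for $V_\infty$.*

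*(ii) If $T/N^{2/\gamma}\to0$, then $\hat\theta_0$ has the oracle property on $\mathcal P_\gamma(\kappa)$.*

*(iii) If $T/N\to\tau\in[0,\infty]$ and $r=\kappa\sqrt\tau$, then for every $L<\infty$,*

$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P_2(\kappa)}\Big\{E_P\big[L\wedge T(\hat\theta_r-\theta)^2\big]-V_r(P)\Big\}\le0 .$$

Hence the constant in Theorem 3.1 is exact for $\gamma=2$ and every $\tau$. It is also exact for every $\gamma$ when $\tau\in\{0,\infty\}$. Only the intermediate estimators $\hat\theta_r$ use $\kappa$.

**Corollary 4.3.** *Suppose $\mathcal P$ contains a reference sequence, with some positive margin, along which $\pi$ has a nonzero limit. Then for every $\gamma\in[1,2]$ and $\kappa>0$, an estimator with the oracle property on $\mathcal P_\gamma(\kappa)$ exists if and only if $T/N^{2/\gamma}\to0$. In particular, one exists on $\mathcal P$ if and only if $T/N\to0$.*

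## 5 An illustration

Take Gaussian innovations, $p=R=1$, $A_1=\alpha I$, $\Sigma_u=I$, and all loadings equal to $\lambda\ne0$. Let

$$f_t=v_t-\alpha v_{t-1},\qquad v_t=\vartheta v_{t-1}+\epsilon^{(f)}_t,\qquad0<\alpha<\vartheta<1 .$$

Each series is then a persistent common AR(1) component $\lambda v_t$ plus an idiosyncratic AR(1) component. For suitable $\underline c,\bar c,\rho$ this is a reference sequence. Since $Ex_tf_t=\lambda(\vartheta-\alpha)/(1-\vartheta^2)\ne0$, Corollary 4.3 applies.

The spectral means are

$$S_a=1+\frac{(\vartheta-\alpha)^2}{1-\vartheta^2},\qquad S_g=1,\qquad \frac1{S_h}=1+\frac{(\vartheta-\alpha)^2}{1-\alpha^2}.$$

Using $\mathrm{Var}(f_t^*)=S_a-S_h$ and $Ex_tf_t^*=Ex_tf_t$, we obtain

$$\frac1{V_0}=\frac1{1-\alpha^2}+\frac{\lambda^2}{1-2\alpha\vartheta+\alpha^2},\qquad\frac1{V_\infty}=\frac1{1-\alpha^2}+\frac{\lambda^2}{2(1-\alpha\vartheta)} .$$

For $\alpha=0.5$, $\vartheta=0.95$ and $\lambda=1$, we get $V_0=3/14$ and $V_\infty=7/16$, so the variance roughly doubles. As $\lambda\to\infty$, the ratio tends to $2(1-\alpha\vartheta)/(1-2\alpha\vartheta+\alpha^2)$, which equals the bound in Proposition 2.1(iii). As $\vartheta\to1$ this tends to $2/(1-\alpha)$, which is unbounded in $\alpha$.

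**Remark 5.1.** For $\gamma=1$, the alternatives (3.1) built on this example have all absolute row sums of $\Sigma_u$ bounded. So $T/N^2\to0$ remains necessary under that conventional restriction.

**Remark 5.2.** Take $N=T$ and $\gamma=2$. The example and its alternatives satisfy Assumptions A.1 and A.3–A.5 of MPS, with their operator norm bound on the errors holding w.p.a.1. Under those assumptions, their Proposition B.1 asserts that least squares with known support and estimated factors is equivalent to least squares with observed factors. Theorem 3.1 shows that no estimator has this property.

The gap is in the proof of their Lemma B.3(iii). It bounds $(NT)^{-1}\sum_tu_{1t}u_t'\Lambda$ by $O_P((NT)^{-1/2}+T^{-1})$, but this term has mean $e_1'\Sigma_u\Lambda/N$, which can have order $N^{-1/2}$. Their Theorem 3.5 is proved by the arguments of Proposition B.1. It also assumes restricted strong convexity, which we do not examine.

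## 6 Conclusion

In the model studied here, latent factors leave the $\sqrt T$ rate intact but can raise the asymptotic variance. They are costless exactly when $T/N^{2/\gamma}\to0$. Far beyond that threshold, the attainable variance is found by conditioning on the interpolated factor instead of the factor itself.

Three questions remain open. We have not found the exact constant for $\gamma<2$ and $0<\tau<\infty$. Our upper bounds do not cover growing sparsity or factors whose serial correlation vanishes. Finally, we make no claim of local optimality at laws with $\varsigma\ne0$, where system estimators may do better.

## APPENDIX

## A Proofs of the main results

**Proof of Proposition 2.1.** The spectral density of $q$ is $S^{-1}$, so $\mathrm{Var}(q_t)$ has eigenvalues in $[1/C,C]$. The same holds for $\mathrm{Var}(f_t^*)$, by A.1(iii) and $Ef_t^*f_{t-1}'=Ef_tf_{t-1}'$. Also $f_t=f_t^*+\mathrm{Var}(q_t)^{-1}q_t$ with orthogonal summands, and $\mathrm{Var}(x_t|f_t,q_t)\ge\mathrm{Var}(x_t^{(u)})\ge I/C$. This proves the claim about $M$.

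(i) For unrestricted $c$, the rule $\pi'Z$ is minimax, with risk $\pi'\Omega\pi$. Partitioned inversion of $M$ gives $V_0+\pi'\Omega\pi=\sigma^2a'\mathrm{Var}(x_t|f_t,q_t)^{-1}a$. The pairs $(f_t,q_t)$ and $(f_t^*,q_t)$ have the same span, and $q_t$ is orthogonal to $x_t$ and $f_t^*$. Hence $\mathrm{Var}(x_t|f_t,q_t)=\mathrm{Var}(x_t|f_t^*)$.

(ii) Partitioned inversion gives $\pi'=-a'\mathrm{Var}(x_t|f_t)^{-1}E(x_tf_t')\mathrm{Var}(f_t)^{-1}$. If $\pi=0$, take $\phi=0$. Otherwise a prior on two points with different values of $\pi'c$ has positive Bayes risk.

(iii) For a vector $v$, let $\chi=v'x_t^{(f)}$ and $k=\mathrm{Cov}(\chi,f_t)^2/\mathrm{Var}(\chi)$, with $k=0$ if $\chi=0$. The one-step prediction error of $f_t$ has variance $S_g$, and $\chi$ is linear in past factors. Hence $k\le S_a-S_g$. Moreover,

$$\mathrm{Var}(\chi|f_t)=\mathrm{Var}(\chi)\Big(1-\frac k{S_a}\Big),\qquad\mathrm{Var}(\chi|f_t^*)=\mathrm{Var}(\chi)\Big(1-\frac k{S_a-S_h}\Big).$$

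The ratio of the two brackets increases in $k$ from one, and equals the stated bound at $k=S_a-S_g$. Here $S_g>S_h$ because $S$ is not constant. Adding $\mathrm{Var}(v'x_t^{(u)})$ to both variances preserves the bound. It therefore holds as a matrix inequality, which we invert. ∎

### A.1 Theoretical analysis of the lower bound

**Lemma A.1.** *Let $r<\infty$ and $\Sigma_\Lambda=I$. Problem (2.2) has a least favorable prior. Its Bayes rule $\phi_r(z;\pi,\Omega)$ is the unique minimax rule, up to null sets. The rule is continuous in $(z,\pi,\Omega)$ and the minimax value is continuous in $(\pi,\Omega)$, for $\Omega>0$.*

**Proof.** The priors $\mu$ on the ball form a weakly compact set. The posterior mean $\phi_\mu(z)$ of $\pi'c$ is bounded by $r|\pi|$ and is jointly continuous in $(z,\mu,\pi,\Omega)$. So the Bayes risk is continuous and has a maximizer $\mu$.

Mix $\mu$ with a point mass at $c$ of weight $s$. The mixture's Bayes rule has average risk under $\mu$ at least the maximal Bayes risk, so its risk at $c$ is at most that value. Letting $s\to0$ shows that $\phi_\mu$ is minimax.

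Any minimax rule is then Bayes for $\mu$, so it equals $\phi_\mu$ almost everywhere. Thus all maximizers share one Bayes rule. As $(\pi,\Omega)$ converges, limit points of maximizers are maximizers, which gives continuity. ∎

A change of variables extends the lemma to general $\Sigma_\Lambda$. We also use a consequence of Pinsker's inequality:

**(G)** Two normal laws with the same mean and covariance matrices $\Sigma_1\ge I/C$ and $\Sigma_2$ are $o(1)$ apart in total variation if $\|\Sigma_1-\Sigma_2\|_F\to0$.

**Proof of Theorem 3.1.** Let $\Sigma_-=\mathrm{Var}(u_{-,t})$, and define

$$D=(\Lambda_-'\Sigma_-^{-1}\Lambda_-)^{-1}=O(N^{-1}),\qquad\bar u_t=D\Lambda_-'\Sigma_-^{-1}u_{-,t},\qquad\varepsilon_t=u_{1t}-\lambda_1'\bar u_t .$$

Under (3.1), $\mathrm{Var}(\bar u_t)=D$ and $\mathrm{Cov}(\bar u_t,u_{1t})=c/\sqrt T$. Choose $\sigma^2$ so that

$$s^2=\mathrm{Var}(\varepsilon_t)=\sigma^2-2\lambda_1'c/\sqrt T+\lambda_1'D\lambda_1$$

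does not depend on $\delta$. This completes the definition of $P_{T,\delta}$. Call $\delta$ admissible if $c=0$ or $c'\Sigma_\Lambda c<r^2$ for the limiting $\Sigma_\Lambda$. Fix such a $\delta$.

*Step 1: Verify membership in the class.* By Hölder's inequality, $|\varsigma|_\gamma^2\le(N^{2/\gamma}/T)\,c'\Sigma_\Lambda c$. So $\limsup|\varsigma|_2\le\limsup|\varsigma|_\gamma<\kappa$, and A.1(ii) eventually holds.

The lag polynomial changes by $-e_1d(z)'$, where the coefficients of $d$ have total $\ell_1$ norm $O(T^{-1/2})$. The norm $\sum_j\rho^{-j}\|\Psi_j\|$ is submultiplicative, so a Neumann series gives $\Psi^\delta-\Psi^0=O(T^{-1/2})$ in that norm. The identity

$$\Psi^\delta(z)\Lambda^\delta-\Psi^0(z)\Lambda^0=\Psi^\delta(z)e_1\{d(z)'\Psi^0(z)\Lambda^0+l'/\sqrt T\}$$

gives the same order for its left side in the weighted entrywise norm of A.2(i). So A.2 eventually holds.

The change in $\Sigma_u$ is $T^{-1/2}(e_1c'\Lambda^{0\prime}+\Lambda^0ce_1')+O(T^{-1/2})e_1e_1'$. Since $|\Psi_j^0\Lambda^0c|_\infty\le C\rho^j$, it changes each entry of each autocovariance of $Y^{(u)}$ by $O(T^{-1/2})$. Hence $\sigma^2$, $\Sigma_\Lambda$ and $M$ change by $O(T^{-1/2})$. With Lemma A.1 and Proposition 2.1(i), this proves the last sentence of the theorem.

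*Step 2: Remove the initial condition.* Put $w_t=\Lambda f_t+u_t$, $n_0=\lceil\sqrt T\rceil$ and $\mathcal T=\{1-n_0,\dots,T\}$. Let $Y_t^\circ$ follow (2.1) on $\mathcal T$, started from zero. Each coordinate of $Y_t^\circ-Y_t$ has $L^2$ norm at most $C\rho^{t+n_0}$.

The covariance matrices of $(Y_t)_{t=1-p}^T$ and $(Y_t^\circ)_{t=1-p}^T$ therefore differ by $O(NT\rho^{n_0})=o(1)$ in Frobenius norm. The first is at least $I/C$. By (G), we may replace the data by $Y^\circ$.

Now give the statistician the whole path $(w_{-,t})_{t\in\mathbb Z}$ and the vector $(y_{1t}^\circ)_{t\in\mathcal T}$. These determine $Y^\circ$ through a map free of $\delta$. The law of $w_-$ is also free of $\delta$.

*Step 3: Derive the likelihood.* Put $\bar g_t=D\Lambda_-'\Sigma_-^{-1}w_{-,t}=f_t+\bar u_t$. The remainder $w_{-,t}-\Lambda_-\bar g_t=u_{-,t}-\Lambda_-\bar u_t$ is uncorrelated with $\bar u_t$. It is uncorrelated with $u_{1t}$ because $\varsigma=\Lambda_-c/\sqrt T$. The remainder process is thus independent of $(\bar g,\varepsilon)$.

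Let $\bar q$ be the dual process of $\bar g$. It has spectral density $(S+D)^{-1}$. Since

$$\mathrm{Cov}(\bar g_{t'},\varepsilon_t)=\mathbf 1\{t'=t\}\,b_\delta,\qquad b_\delta=c/\sqrt T-D\lambda_1,$$

the vector $(\varepsilon_t)_{t\in\mathcal T}$, given $w_-$, is normal with mean $(b_\delta'\bar q_t)_{t\in\mathcal T}$ and covariance

$$\Upsilon_\delta=s^2I-\mathrm{Var}[(b_\delta'\bar q_t)_{t\in\mathcal T}].$$

We have

$$\|\Upsilon_\delta-\Upsilon_0\|_F\le C\sqrt T\,|b_\delta-b_0|\,(|b_\delta|+|b_0|)=O(N^{-1}+T^{-1/2}).$$

By (G), we may replace $\Upsilon_\delta$ by $\Upsilon_0$. Call the resulting law of the enlarged data $Q_\delta$.

We have $y_{1t}^\circ=\beta_1'x_t^\circ+\lambda_1'\bar g_t+\varepsilon_t$, and the map from $\varepsilon$ to $y_1^\circ$ is triangular with unit diagonal. Moving from $0$ to $\delta$ adds $T^{-1/2}\delta'\mathbf z_t$ to $\beta_1'x_t^\circ+\lambda_1'\bar g_t+b_\delta'\bar q_t$, where

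$$\mathbf z_t=\big(x_t^{\circ\prime},\,(\bar g_t-D\bar q_t)',\,\bar q_t'\big)' .$$

Let $\mathbf Z$ have rows $\mathbf z_t'$. Then, exactly,

$$\log\frac{dQ_\delta}{dQ_0}=\delta'\Delta_T-\tfrac12\delta'\mathcal I_T\delta,\qquad\mathcal I_T=T^{-1}\mathbf Z'\Upsilon_0^{-1}\mathbf Z,$$

for a statistic $\Delta_T$ free of $\delta$.

*Step 4: Pass to the limit.* We have $\|\Upsilon_0-\sigma^2I\|=O(N^{-1})$, with $\sigma^2$ the reference value. Both $\bar g_t-f_t$ and $\bar q_t-q_t$ are $O(N^{-1/2})$ in $L^2$, and $\sum_{t\in\mathcal T}E|x_t^\circ-x_t|^2=O(1)$. Sample second moments of Gaussian series with bounded spectral densities have variance $O(T^{-1})$. Together with Step 1, these facts show that the event

$$\mathcal E_T=\{\|\mathcal I_T-M/\sigma^2\|\le(N\wedge T)^{-1/4}\},$$

defined with the reference values, has $Q_\delta$-probability tending to one for every admissible $\delta$.

From now on $M$ and $\sigma^2$ denote the limits. Then

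$$E_{Q_0}\big[e^{\delta'\Delta_T}\mathbf 1_{\mathcal E_T}\big]=E_{Q_\delta}\big[e^{\delta'\mathcal I_T\delta/2}\mathbf 1_{\mathcal E_T}\big]\to e^{\delta'M\delta/(2\sigma^2)} .$$

If $r>0$, the admissible set is a neighborhood of zero. The continuity theorem for moment generating functions gives $\Delta_T\Rightarrow N(0,M/\sigma^2)$ under $Q_0$. If $r=0$, the same argument applies to the $(h,l)$ coordinates. In both cases, the likelihood ratios at admissible points converge jointly to those of one observation $\hat\delta\sim N(\delta,\sigma^2M^{-1})$.

*Step 5: Bound the risk.* Put $\bar\delta=(h',l')'+\Pi c$. The limit observation is equivalent to independent draws from $N(\bar\delta,\sigma^2(E\xi_t\xi_t')^{-1})$ and $N(c,\Omega)$. The target is $a'h=(a',0)\bar\delta-\pi'c$.

Give $\bar\delta$ the prior $N(0,kI)$. Independently, give $c$ the least favorable prior, or $N(0,kI)$ if $r=\infty$. The two Bayes risks add, and their sum tends to $V_r^0$ as $k\to\infty$. Truncating, shrinking slightly and discretizing gives a prior $\mu$ on a finite admissible set $\mathcal D$ with Bayes risk above $v$.

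Let $L$ be the squared diameter of $\{a'h:\delta\in\mathcal D\}$. Projecting $\sqrt T(\hat\theta-a'\beta_1^0)$ on the convex hull of this set gives a squared error no larger than the original truncated loss. That loss is bounded, so the replacements in Steps 2–3 change its expectation by $o(1)$. The maximal risk is therefore at least

$$E_{Q_0}\Big[\min_{d\in\mathbb R}\sum_{\delta\in\mathcal D}\mu(\delta)\frac{dQ_\delta}{dQ_0}(d-a'h)^2\Big]-o(1).$$

The integrand is a nonnegative continuous function of the likelihood ratios. By the portmanteau theorem, the lower limit is at least the limiting Bayes risk, which exceeds $v$. ∎

### A.2 Theoretical analysis of the first- and second-step estimators

Fix any sequence of laws in $\mathcal P$. Rescale the factors so that $\Sigma_\Lambda=I$, which changes only the constants. Let $\mathcal F_t$ be generated by the entire factor path and by $\epsilon_s^{(u)}$, $s\le t$. All first-step coefficients are $\mathcal F_{T_0}$-measurable. Write $\langle\zeta\rangle=(\mathbb E_1|\zeta_t|^2)^{1/2}$.

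**Lemma A.2.**

*(i) Consider the coordinates of $Y$, $Y^{(u)}$, $f$ and $u$ at dates within $2m$ of $t$. On any given block of at least $T_0/2$ consecutive dates, all their sample second moments differ from the population moments by $O_P(T^{-1/4})$, simultaneously.*

*(ii) Let $\Xi_t$ be $\mathcal F_{t-1}$-measurable matrices with $N$ columns and any number of rows, and let $d_T$ be nonrandom. If $\mathbb E_1\|\Xi_t\|_F^2=O_P(d_T^2)$, then $|\mathbb E_1\Xi_tu_t|=O_P(d_TT^{-1/2})$.*

**Proof.** (i) Each series has a bounded spectral density. So on a block of length $n$, each sample moment is a quadratic form in the innovations whose matrix $Q$ has $\|Q\|\le C/n$ and $\|Q\|_F^2\le C/n$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation above $x$ by

$$2\exp\{-C^{-1}\min(x^2/\|Q\|_F^2,\ x/\|Q\|)\}.$$

It extends to infinite forms by truncation. Take a union bound over $O(N^2m^2)$ pairs and use $\log N\le T^{1/4}$.

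(ii) Set $\Xi_t$ to zero from the first date at which the running sum of $\|\Xi_t\|_F^2$ exceeds $kTd_T^2$. The modified martingale $\sum\Xi_tu_t$ has second moment at most $CkTd_T^2$. For large $k$, the modification is inactive with high probability. Apply Chebyshev's inequality. ∎

Part (i) extends, with error $\eta$, to linear combinations whose possibly random coefficients have $\ell_1$ norm bounded by a power of $m$. For such combinations, population moments and $L^2$ norms are computed with the coefficients held fixed.

Replacing $W$ by $WO$, with $O$ orthogonal, changes none of the estimates of $B$ or $\theta$. For $\hat\theta_r$ this uses the uniqueness in Lemma A.1. We may therefore choose the rotation.

**Lemma A.3.** *W.p.a.1, the following hold for all $k$.*

*(i) $\|\tilde y_{kt}-y_{kt}^{(u)}\|_{L^2}\le\eta$.*

*(ii) The support is recovered, and $|\tilde\beta_k-\beta_k|\le\eta$.*

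*(iii) After rotation, $\sqrt N\|W-\Lambda/N\|\le\eta$, $\|W\|_{\max}\le C/N$ and $\|\tilde g_t-f_t\|_{L^2}\le\eta$.*

*(iv) $\sum_s\|\hat K_s\|\le Cm$, and $\langle\sum_s\hat K_sf_{t+s}-f_t^*\rangle=o_P(1)$.*

**Proof.** (i) Every feasible $v$ has $|v|_1\le m\sqrt{m+1}$ and $\|v'\mathcal Y_t^{(u)}\|_{L^2}\le Cm/\sqrt N$. By Lemma A.2(i), uniformly in $k$ and feasible $v$,

$$\mathbb E_0(y_{kt}-v'\mathcal Y_t)^2=E(y_{kt}^{(u)})^2+E(y_{kt}^{(f)}-v'\mathcal Y_t^{(f)})^2+O(\eta).$$

Define $v_k^*$ by

$$v_k^{*\prime}\mathcal Y_t=\sum_{j=0}^{m-p}e_k'\Psi_j\Lambda\,N^{-1}\Lambda'(Y_{t-j}-B'X_{t-j}).$$

Then $|v_k^*|\le C/\sqrt N$, so $v_k^*$ is eventually feasible. Its factor part is $\sum_{j\le m-p}e_k'\Psi_j\Lambda f_{t-j}$, which is within $C\rho^m$ of $y_{kt}^{(f)}$ in $L^2$. Comparing the objective at $\hat v_k$ and $v_k^*$ proves (i).

(ii) We have $Y_t^{(u)}=B'X_t^{(u)}+u_t$. By (i), the sample moments of $(\tilde y_{kt},\tilde X_t)$ are within $\eta$ of the population moments of $(y_{kt}^{(u)},X_t^{(u)})$. So the true coefficient vectors are all feasible w.p.a.1.

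The error $d$ of an $\ell_1$ minimizer then has at least half of its $\ell_1$ norm on the true support, so $|d|_1\le C|d|$. Also

$$C^{-1}|d|^2-\eta|d|_1^2\le d'(\mathbb E_0\tilde X_t\tilde X_t')d\le2|d|_1/m .$$

Hence $|d|_1\le C/m$, and thresholding recovers the support by A.2(iii). The refit has bounded dimension, so its error is at most $\eta$.

(iii) The entries of $\mathbb E_0\tilde w_t\tilde w_t'$ are within $\eta$ of those of $\Lambda\mathrm{Var}(f_t)\Lambda'+\Sigma_u$. After division by $N$, the matrix is therefore within $\eta$ in operator norm of $\Lambda\mathrm{Var}(f_t)\Lambda'/N$. The latter has rank $R$ and nonzero eigenvalues at least $1/C$. The Davis–Kahan theorem gives the first claim.

The matrix $\mathbb E_0\tilde w_t\tilde w_t'$ has bounded entries and $R$ leading eigenvalues at least $N/C$. Each column of $W$ has $\ell_1$ norm at most one. The eigenvector equation gives the second claim. The third follows from the first two and (ii).

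(iv) Let $f_t^{(m)}=\sum_sK_sf_{t+s}$ be the projection of $f_t$ on $\{f_{t+s}:0<|s|\le m\}$. The Gram matrix of these regressors has dimension $2mR$ and is at least $I/C$, so $\sum_s\|K_s\|^2\le C$. The sample moments of $\tilde g$ are within $\eta$ of the population moments of $f$, so $\sum_s\|\hat K_s-K_s\|\le\eta$.

The function $S^{-1}$ has a bounded derivative. By Parseval's identity, truncating the filter for $f_t^*$ at lag $m$ costs $O(1/m)$ in $L^2$. The projection $f_t^{(m)}$ does at least as well. Lemma A.2(i) and Markov's inequality finish the proof. ∎

**Proof of Proposition 4.1.** Work on an $\mathcal F_{T_0}$-event, of probability tending to one, on which the support is correct and the coefficient bounds of Lemma A.3 hold. From now on, put

$$H=W'\Lambda=I+O(\eta),\quad\ell_k=(H')^{-1}\lambda_k,\quad\bar u_t=W'u_t,\quad\varepsilon_{kt}=(e_k-W\ell_k)'u_t .$$

Then $g_t=Hf_t+\bar u_t$ and, exactly,

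$$y_{kt}=\beta_k'x_{kt}+\ell_k'g_t+\varepsilon_{kt}.\tag{A.1}$$

*Step 1: Show that the iteration contracts.* Let $d_i^2=N^{-1}\sum_k|\beta_k^{(i)}-\beta_k|^2$, and let $W_j'$ be row $j$ of $W$. We have

$$g_t-g_t^{(i)}=\sum_jW_jx_{jt}'(\beta_j^{(i)}-\beta_j),\tag{A.2}$$

so $\langle g-g^{(i)}\rangle\le Cd_i$.

Each $\mathbb E_1\tilde x_{kt}x_{jt}'$ is within $\eta$ of $Ex_{kt}^{(u)}x_{jt}^{(u)\prime}$. The squared norms of these population matrices have a bounded sum over $j$, because $\|\mathrm{Var}(X_t^{(u)})\|\le C$ and each regressor enters boundedly many equations. By the Cauchy–Schwarz inequality,

$$\|\mathbb E_1\tilde x_{kt}(g_t-g_t^{(i)})'\|\le\eta d_i .\tag{A.3}$$

With $\Gamma_k=\mathrm{Var}(x_{kt}^{(u)})$, the IV moment matrix is

$$\mathbb E_1z_{kt}(x_{kt}',g_t^{(i)\prime})=\begin{pmatrix}\Gamma_k&0\\Ef_{t-1}x_{kt}'&Ef_{t-1}f_t'\end{pmatrix}+O(\eta+d_i).$$

By A.1(iii), the leading matrix has a bounded inverse, whose first block row is $(\Gamma_k^{-1},0)$. So while $\eta+d_i$ is small, (A.1) and (A.3) give

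$$\beta_k^{(i+1)}-\beta_k=\Gamma_k^{-1}\mathbb E_1\tilde x_{kt}\varepsilon_{kt}+O(\eta+d_i)\big(|\mathbb E_1z_{kt}\varepsilon_{kt}|+d_i\big),\tag{A.4}$$

with the same $\eta$ and constants for all $i$ and $k$.

Let $\nu^2=N^{-1}\sum_k|\mathbb E_1z_{kt}\varepsilon_{kt}|^2$. Lemma A.2(ii), applied to the stack of the matrices $N^{-1/2}z_{kt}(e_k-W\ell_k)'$, gives $\nu=O_P(T^{-1/2})$. By (A.4),

$$d_{i+1}\le C\nu+C(\eta+d_i)d_i .$$

Since $d_0\le\eta$, induction shows that w.p.a.1, $d_i\le d_0+2C\nu$ and $d_{i+1}\le C\nu+d_i/3$ for all $i$. The last two iterates thus have $d_i=O_P(T^{-1/2})$.

*Step 2: Average over equations.* Put $\dot\beta_k=\Gamma_k^{-1}\mathbb E_1x_{kt}^{(u)}u_{kt}$. Apply Lemma A.2(ii) to the stack of $N^{-1/2}\{\tilde x_{kt}(e_k-W\ell_k)'-x_{kt}^{(u)}e_k'\}$. With (A.4), this yields

$$N^{-1}\sum_k|\hat\beta_k-\beta_k-\dot\beta_k|^2\le\eta/T .$$

Also $N^{-1}\sum_k|\dot\beta_k|^2=O_P(T^{-1})$. By (A.2), Lemma A.3(iii) and the Cauchy–Schwarz inequality, it remains to bound the mean square of $N^{-1}\sum_k\lambda_kx_{kt}'\dot\beta_k$ over $T_0<t\le T$ by $\eta/T$. Take one coordinate, and split $x_{kt}=x_{kt}^{(f)}+x_{kt}^{(u)}$.

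The $\dot\beta_k$ are independent of the factors. Given the factors, the first part is an average of martingale differences. Since $\|\Sigma_u\|\le\bar c$, its second moment is at most

$$CT^{-1}N^{-2}\sum_kE|x_{kt}^{(f)}|^2=O((NT)^{-1}).$$

The second part equals $v'X_t^{(u)}$ for a random vector $v$ with $|v|_1^2=O_P(T^{-1})$. Each regressor enters boundedly many equations, so $|v|^2=O_P((NT)^{-1})$. By Lemma A.2(i), the mean square of this part is at most $C|v|^2+\eta|v|_1^2\le\eta/T$. ∎

### A.3 Theoretical analysis of the third-step estimators

**Proof of Theorem 4.2.** Passing to a subsequence, assume that $a$, $\sigma^2$ and $M$ converge. Define the $\mathcal F_{T_0}$-measurable vector

$$c_T=\sqrt T\,W'\Sigma_u(e_1-W\ell_1)=\sqrt T\{W_-'\varsigma+O(N^{-1})\}.$$

For $t>T_0$ it equals $\sqrt T\,E(\bar u_t\varepsilon_{1t}|\mathcal F_{T_0})$. Since $\|W\|=N^{-1/2}$ and $\|W\|_{\max}\le C/N$, Hölder's inequality gives

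$$\begin{aligned}|c_T|&\le\kappa\sqrt{T/N}+C\sqrt T/N&&\text{on }\mathcal P_2(\kappa),\\ |c_T|&\le C\sqrt T\,N^{-1/\gamma}&&\text{on }\mathcal P_\gamma(\kappa).\end{aligned}\tag{A.5}$$

*Step 1: Expand the scores.* Let $g_t^*=\sum_s\hat K_sg_{t+s}$ and $\check\varepsilon_t=y_{1t}-\beta_1'x_t-\ell_1'\hat g_t$. By Proposition 4.1, each of $\langle\hat g-g\rangle$, $\langle\hat g^*-g^*\rangle$ and $\langle\check\varepsilon-\varepsilon_1\rangle$ is $o_P(T^{-1/2})$. So in any sample second moment we may replace $(\hat g,\hat g^*,\check\varepsilon)$ by $(g,g^*,\varepsilon_1)$ at cost $o_P(T^{-1/2})$.

Fix $s$ with $0<|s|\le m$. Given $\mathcal F_{T_0}$, the terms $\bar u_{t+s}\varepsilon_{1t}$ are centered and uncorrelated over $t$, with variance $O(N^{-1})$. The same holds for $\bar u_t\varepsilon_{1t}-c_T/\sqrt T$, because sub-Gaussianity bounds the fourth moments. All these terms together contribute $O_P(m^2/\sqrt N)=o_P(1)$ to the normalized scores.

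The remaining multipliers of $\varepsilon_{1t}$ are $x_t$, $Hf_t$ and $\sum_s\hat K_sHf_{t+s}$. They are $\mathcal F_{t-1}$-measurable. Lemmas A.2(ii) and A.3(iv), with $|W\ell_1|=O(N^{-1/2})$, give

$$\sqrt T\,\mathbb E_1\begin{pmatrix}x_t\\\hat g_t\\\hat g_t^*\end{pmatrix}\check\varepsilon_t=\begin{pmatrix}0\\c_T\\0\end{pmatrix}+\sqrt T\,\mathbb E_1\begin{pmatrix}x_t\\f_t\\f_t^*\end{pmatrix}u_{1t}+o_P(1).\tag{A.6}$$

Also $\langle\hat g-f\rangle$, $\langle\hat g^*-f^*\rangle$ and $\langle\check\varepsilon-u_1\rangle$ are $o_P(1)$. The argument for Lemma A.2(i) applies to $f^*$ as well. So all the sample second moments involved converge to their population counterparts.

The last average in (A.6) is a martingale whose increments have bounded fourth moments and whose normalized conditional variance converges to a constant. The martingale central limit theorem applies. It also applies conditionally on any sequence of $\mathcal F_{T_0}$-events with probabilities bounded away from zero. Hence, when $c_T$ is bounded, the martingale is asymptotically independent of $c_T$.

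*Step 2: The IV estimator.* Put $\zeta_t=(x_t',f_t^{*\prime})'$. Since $f_t-f_t^*$ is orthogonal to $\zeta_t$, we have $E\zeta_t\xi_t'=E\zeta_t\zeta_t'$. The first and third blocks of (A.6) do not involve $c_T$, so

$$\sqrt T(\hat\theta_\infty-\theta)=(a',0)(E\zeta_t\zeta_t')^{-1}\sqrt T\,\mathbb E_1\zeta_tu_{1t}+o_P(1).$$

The limiting variance is $\sigma^2a'\mathrm{Var}(x_t|f_t^*)^{-1}a=V_\infty$. The same expansion holds for all the IV coefficients. Hence $\mathbb E_1\hat\varepsilon_t^2$, $\hat\pi$, $\hat\Omega$ and the IV variance estimator are consistent. This proves (i), and (iii) for $\tau=\infty$.

*Step 3: Least squares.* If $c_T$ is bounded, the first two blocks of (A.6) give

$$\sqrt T(\hat\theta_0-\theta)=(a',0)(E\xi_t\xi_t')^{-1}\sqrt T\,\mathbb E_1\xi_tu_{1t}+\pi'c_T+o_P(1).$$

The first term converges to $Z_0\sim N(0,V_0)$. With (A.5), this proves (ii), and (iii) for $\tau=0$.

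*Step 4: The intermediate case.* Substituting the IV expansion into $\hat c$ gives

$$\hat c=c_T+\sqrt T\,\mathbb E_1\chi_tu_{1t}+o_P(1),\qquad\chi_t=f_t-E(f_t\xi_t')(E\zeta_t\xi_t')^{-1}\zeta_t .$$

The vector $\chi_t$ is linear in $(\xi_t,q_t)$, and it satisfies $E\chi_t\xi_t'=0$ and $E\chi_tq_t'=I$. Hence $\chi_t=\mathrm{Var}(q_t|\xi_t)^{-1}(q_t-\Pi'\xi_t)$. So $\hat c-c_T$ converges to $Z_1\sim N(0,\Omega)$, independent of $Z_0$.

By (A.5), along a further subsequence $c_T$ converges in law to a random $c$ with $|c|\le r$, independent of $(Z_0,Z_1)$. Lemma A.1 and the continuous mapping theorem give

$$\sqrt T(\hat\theta_r-\theta)\Rightarrow Z_0+\pi'c-\phi_r(c+Z_1;\pi,\Omega).$$

The limit has second moment at most $V_r$. The truncated loss is bounded and continuous, and $V_r$ is continuous in the parameters. This proves (iii). ∎

**Proof of Corollary 4.3.** Sufficiency is Theorem 4.2(ii). For necessity, suppose $T/N^{2/\gamma}\not\to0$, and pass to a subsequence on which it tends to some $\tau\in(0,\infty]$. Choose $\kappa'>0$ no larger than $\kappa$ or the margin, and put $r=\kappa'\sqrt\tau$. Then $V_r^0>V_0^0$ by Proposition 2.1(ii).

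Apply Theorem 3.1 with $v$ strictly between these two values. Its alternatives eventually lie in $\mathcal P_\gamma(\kappa')\subset\mathcal P_\gamma(\kappa)$. An estimator with the oracle property would have limiting truncated risk at most $V_0^0$ along each of these finitely many sequences. This contradicts the theorem. ∎

## References

Armstrong, T.B., Kline, P. and Sun, L., 2025. Adapting to misspecification. *Econometrica* 93.

Armstrong, T.B. and Kolesár, M., 2021. Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

Bai, J., 2003. Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J., 2023. Efficiency of QMLE for dynamic panel data models with interactive effects. arXiv:2312.07881.

Bai, J. and Ng, S., 2006. Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74, 1133–1150.

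Bickel, P.J., 1984. Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12, 864–879.

Candès, E. and Tao, T., 2007. The Dantzig selector: statistical estimation when p is much larger than n. *Annals of Statistics* 35, 2313–2351.

Casella, G. and Strawderman, W.E., 1981. Estimating a bounded normal mean. *Annals of Statistics* 9, 870–878.

Chamberlain, G. and Rothschild, M., 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Gonçalves, S. and Perron, B., 2014. Bootstrapping factor-augmented regression models. *Journal of Econometrics* 182, 156–173.

Griliches, Z. and Hausman, J.A., 1986. Errors in variables in panel data. *Journal of Econometrics* 31, 93–118.

Kaddoura, Y., 2026. Interactive effects with a fixed number of units: identification and estimation. arXiv:2612.21985.

Krampe, J. and Margaritella, L., 2021. Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.

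Lam, C., Yao, Q. and Bathia, N., 2011. Estimation of latent factors for high-dimensional time series. *Biometrika* 98, 901–918.

Miao, K., Phillips, P.C.B. and Su, L., 2020. High-dimensional VARs with common factors. Cowles Foundation Discussion Paper 2252.

Miao, K., Phillips, P.C.B. and Su, L., 2023. High-dimensional VARs with common factors. *Journal of Econometrics* 233, 155–183.

Norkutė, M., Sarafidis, V., Yamagata, T. and Cui, G., 2021. Instrumental variable estimation of dynamic linear panel data models with defactored regressors and a multifactor error structure. *Journal of Econometrics* 220, 416–446.

Pesaran, M.H., 2006. Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

Reiersøl, O., 1941. Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica* 9, 1–24.

Rozanov, Y.A., 1967. *Stationary Random Processes*. Holden-Day.

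Rudelson, M. and Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Sims, C.A., 1980. Macroeconomics and reality. *Econometrica* 48, 1–48.

Zhu, Y., 2019. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
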